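# How Much Is a Clean Sample Worth? Minimax Rates for Gaussian Mixtures at All Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daras, Cherapanamjeri and Daskalakis found the minimax Wasserstein rate for learning a $k$-atomic distribution from samples with heterogeneous Gaussian noise. Their result requires every noise level to be at least of the order of the radius of the support, which excludes clean data. We remove this assumption. For fixed $k\ge3$, every dimension and every list of $n$ noise levels in $[0,\infty)$, we characterize the minimax error. Our bounds match up to constants whenever the failure probability is $O(1/\log n)$ or there are boundedly many distinct small noise levels. They always match up to a power of $\log\log n$. When clean samples are added to the earlier model, we give the rate in closed form, together with a fast estimator. The rate has several new phases and can be polynomially smaller than the rate of either kind of data alone.

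## 1 Introduction

Daras, Cherapanamjeri and Daskalakis [6] observed that a diffusion model trained on a few clean images and many noisy ones is far better than a model trained on either set. To explain this, they studied the recovery of a $k$-atomic distribution $G$ of bounded support in $\mathbb R^d$ from samples $X_i\sim G*\mathcal N(0,\sigma_i^2I)$. Their main theorem [6, Theorem 4.2] assumes that all $\sigma_i\ge1$ and that two effective sample sizes are large. It gives, with probability $1-\delta$,

$$W_1(\widehat G,G)\le C_k\left[\Big(\frac{d+\log(1/\delta)}{\sum_i\sigma_i^{-4}}\Big)^{1/4}+\Big(\frac{\log(1/\delta)}{\sum_i\sigma_i^{-(4k-2)}}\Big)^{1/(4k-2)}\right].\tag{1}$$

They also prove a matching lower bound.

In that model a "clean" sample has $\sigma_i=1$. A noiseless sample can enter (1) only after noise has been added to it, and this discards a great deal. The table shows the minimax error for $k=3$, fixed $\delta$, $d\le n$ and noise level $1$.

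| Available data | Minimax error |
|---|---|
| $n$ noisy | $(d/n)^{1/4}+n^{-1/10}$ |
| $\sqrt n$ clean | $n^{-1/4}$ |
| $n$ noisy and one clean (this paper) | $(d/n)^{1/4}+n^{-1/8}$ |
| $n$ noisy and $\sqrt n$ clean (this paper) | $n^{-3/8}$ |

For the last two rows, (1) gives only the rate of the first row. Our contributions are the following.

- We prove upper and lower bounds for arbitrary noise levels, including zero (Theorems 3.3 and 3.5). The constants depend only on $k$, and there is no sample size condition. The bound (1) is a special case.
- We compute the rate explicitly when any number of clean samples is added to the model of [6], and attain it with a fast estimator (Theorem 3.6).
- We deduce that noiseless and noisy samples have no fixed exchange rate (Section 4).

## 2 Background and Related Work

### 2.1 Learning mixtures

For identically distributed samples, the one-dimensional rate $n^{-1/(4k-2)}$ is due to Heinrich and Kahn [13] and Wu and Yang [21]. Doss, Wu, Yang and Zhou [9] obtained $(d/n)^{1/4}+n^{-1/(4k-2)}$ in dimension $d$. The closest work is [6], which extends this to unequal $\sigma_i\ge1$. From [6, 9] we take the plan of finding a subspace and then estimating one-dimensional projections. Both steps need new arguments at small noise.

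Recent work treats unknown covariances with identically distributed samples [2, 22]. For unrestricted mixing distributions, heteroscedastic noise is studied in [17] and vanishing noise in [10]. Data of mixed quality in sparse regression are studied in [4]. We know of no earlier minimax rate for finite mixtures with arbitrary noise levels.

### 2.2 Tools

Moduli of continuity as benchmarks for estimation go back to Donoho and Liu [8]. They are not always attainable [5]. Our one-dimensional estimator uses bounded pairwise tests in the manner of Le Cam, Birgé and $\rho$-estimation [1]. Its analysis uses the $\chi^2$ calculation for smoothed empirical measures [11] and offset symmetrization [16]. The three regimes in our subspace step are familiar from sparse mixture detection [3, 7]. Lemma A.1 is a form of the classical Bargmann transform. Moment matching as a source of lower bounds is taken from [13, 21].

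## 3 Theoretical Results

### 3.1 Setting

**Definition 3.1.** Let $\mathcal G_d$ be the set of probability measures with at most $k$ atoms, all in the unit ball of $\mathbb R^d$. A *design* is a known list $0\le\sigma_1\le\dots\le\sigma_n$. We observe independent samples
$$X_i\sim G_{\sigma_i}:=G*\mathcal N(0,\sigma_i^2I).$$
The minimax error $\mathfrak R$ is the infimum of those $\varepsilon$ for which some estimator, possibly randomized, satisfies $\mathbb P_G\{W_1(\widehat G,G)>\varepsilon\}\le\delta$ for all $G\in\mathcal G_d$.

Since the noise levels are arbitrary, any other radius follows by scaling. Throughout, $k\ge2$ and $0<\delta\le1/8$. The constants $C,c$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k$. Put

$$L=\log\frac1\delta,\qquad J=2+\min\big\{\#\{\text{distinct }\sigma_i<1\},\ \log_2n\big\},\qquad \Lambda=\log\frac J\delta,\qquad N_l=\sum_{i:\,\sigma_i\ge1}\sigma_i^{-2l}.$$

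We write $M_l$ for the $l$-th moment of a measure on $\mathbb R$, and $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. For $G,G'\in\mathcal G_1$, let
$$h_\sigma(G,G')=h(G_\sigma,G'_\sigma),\qquad b_\sigma=-\log(1-h_\sigma^2).$$
Both are nonincreasing in $\sigma$. We have $h_\sigma^2\le b_\sigma$, and $b_\sigma\le2h_\sigma^2$ when $h_\sigma^2\le1/2$.

The rate is built from two quantities:

$$\omega(u)=\sup\Big\{W_1(G,G'):\ G,G'\in\mathcal G_1,\ \sum_ib_{\sigma_i}(G,G')\le u\Big\},$$

$$\Delta(u,D)=\sup\Big\{ws:\ w,s\in(0,1],\ \sum_{i>u/w}\psi(w,s/\sigma_i)\le D\Big\}.$$

Here $\psi(w,t)=\min\{w^2t^4e^{t^2},\,wt^2\}$ and $\psi(w,\infty)=\infty$.

Shrinking both measures by a factor $A\ge1$ turns $b_\sigma$ into $b_{A\sigma}$. Hence
$$\sum_ib_{A\sigma_i}(G,G')\le u\quad\Longrightarrow\quad W_1(G,G')\le A\,\omega(u).\tag{2}$$

The next lemma, proved in Appendix A, shows that constants inside $\omega$ and $\Delta$ are harmless. For $\omega$ this needs an argument, because $\mathcal G_1$ is not convex.

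**Lemma 3.2.** For every design and $A\ge1$, we have $\omega(Au)\lesssim A^{3/2}\omega(u)$ and $\Delta(Au,AD)\le A\,\Delta(u,D)$.

### 3.2 Main results and discussion

**Theorem 3.3 (Upper bound).** For every $d$ and every design there is an estimator $\widehat G\in\mathcal G_d$ such that, for all $G\in\mathcal G_d$, with probability at least $1-\delta$,
$$W_1(\widehat G,G)\lesssim\Delta(L,d+\Lambda)+\omega(\Lambda).$$

**Discussion.** The first term is the cost of finding the span of the atoms. Consider an atom of weight $w$ at distance $s$ in an unknown direction. With probability about $\delta$, it produces none of the best $L/w$ samples. Each remaining sample carries information at most $\psi(w,s/\sigma_i)$ about it, and about $d+L$ units are needed. The second term is a two-point testing bound on the line, and does not involve $d$.

**Corollary 3.4.** If all $\sigma_i\ge1$, then (1) holds with no sample size condition.

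*Proof.* Here $J=2$, so $\Lambda\le2L$. Let $(w,s)$ be feasible for $\Delta(L,d+L)$. For $t\le1$ we have $\psi(w,t)\ge w^2t^4$. The indices $i\le L/w$ contribute at most $L$ to $\sum_iw^2(s/\sigma_i)^4$. So $w^2s^4N_2\le2(d+L)$, which gives the first term of (1).

By Lemma 3.7 below, a pair feasible for $\omega(L)$ has its first $2k-1$ moments within $\eta=C\sqrt{L/N_{2k-1}}$. Two measures in $\mathcal G_1$ with this property are within $Ck\eta^{1/(2k-1)}$ in $W_1$ [21, Proposition 1]. ∎

**Theorem 3.5 (Lower bound).** For $k\ge3$, every $d$ and every design,
$$\mathfrak R\gtrsim\Delta(L,d+L)+\omega(L).$$

By Lemma 3.2, the two bounds differ by at most a factor $C(\Lambda/L)^{3/2}$. Thus, for $k\ge3$,
$$\boxed{\ \mathfrak R\asymp\Delta(L,d+L)+\omega(L)\ }$$
whenever $J$ is bounded or $\delta\le1/J$. In particular this holds for **every** design once $\delta\le1/(2+\log_2n)$.

The next theorem evaluates the rate for the combination of data that motivated [6]. Write $[x]=\min\{1,x\}$.

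**Theorem 3.6 (Clean and noisy samples).** Let $k\ge3$. Suppose that $m\ge1$ samples have $\sigma_i=0$ and all the others have $\sigma_i\ge1$. Put $p=[L/m]$ and $\lambda_l=\sqrt{L/N_l}$. Then
$$\mathfrak R\asymp\min\Big\{p,\ \sqrt p\,\Big(\frac{d+L}{N_2}\Big)^{1/4}\Big\}+\max_{0\le j\le k-1}\varepsilon_j,$$
where
$$\varepsilon_0=p\Big[\frac{\lambda_{2k-2}}p\Big]^{\frac1{2k-2}},\qquad \varepsilon_j=p^{\frac{j+1}{2j}}\Big[\frac{\lambda_{2k-2-j}}p\Big]^{\frac1{2k-2-j}}\quad(1\le j\le k-2),\qquad \varepsilon_{k-1}=\sqrt p\,\Big[\frac{\lambda_{k-1}}{\sqrt p}\Big]^{\frac1{k-1}}.$$
The rate is attained using one rank-$k$ PCA, $\widetilde O_k(nd)$ further arithmetic operations, and $O_k(1)$ semialgebraic problems of size $O_k(1)$.

The term $\varepsilon_j$ comes from pairs of distributions that share $j+1$ atoms. Clean samples determine the shared weights to within $\sqrt p$, and force the other weights to be $O(p)$. Those light atoms still matter: when placed far enough away, they cancel the moments that the noisy samples measure.

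Theorems 3.3, 3.5 and 3.6 are proved in Appendices B, C and D. In the rest of this section we prove the one-dimensional upper bound.

### 3.3 Proof: One-dimensional setting

We use two lemmas, both proved in Appendix A. The first is known [9].

**Lemma 3.7.** For $G,G'\in\mathcal G_1$ and $\sigma\ge1$,
$$h_\sigma(G,G')\asymp\max_{1\le l\le2k-1}\sigma^{-l}|M_l(G'-G)|.$$

**Lemma 3.8.** Let $Y_1,\dots,Y_n$ be independent. Let $\mathcal F$ be a VC-subgraph class, of index $O(1)$, of functions $(i,y)\mapsto f_i(y)\in[-1,1]$. Suppose it has an envelope $F$ with $\sum_i\mathbb EF_i(Y_i)^2\le E$. Then, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy
$$\sum_i\big(f_i(Y_i)-\mathbb Ef_i(Y_i)\big)\le\frac14\sum_i\mathbb Ef_i(Y_i)^2+C\log\frac{2+E}\delta.$$

**Proposition 3.9.** Let $d=1$, and suppose there are at most $J$ distinct levels below $1$. There is an estimator $\widehat G\in\mathcal G_1$ such that, with probability at least $1-\delta$,
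$$\sum_ib_{2\sigma_i}(\widehat G,G)\lesssim\Lambda\qquad\text{and}\qquad W_1(\widehat G,G)\lesssim\omega(\Lambda).$$

*Proof.* The second claim follows from the first by (2) and Lemma 3.2. We identify laws with their densities, using counting measure at noise level zero. Let $\phi_s$ be the $\mathcal N(0,s^2)$ density. Then
$$\int\frac{\phi_s^2*G_s}{G_{\sqrt2s}}\le2k.\tag{3}$$
Indeed, the integral equals $2$ when $G$ is a point mass. In general, split the numerator into its $k$ components, and in each term keep only the same component in the denominator.

*Step 1: a coarse confidence set.* For a level $\sigma<1$ that occurs $n_\sigma$ times, let $\widehat p_\sigma$ be the empirical measure of those samples convolved with $\mathcal N(0,\sigma^2)$. By (3),
$$\mathbb E\,\chi^2(\widehat p_\sigma\|G_{\sqrt2\sigma})\le2k/n_\sigma.$$
This also holds for $\sigma=0$, by the multinomial variance formula.

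For the other samples we use the weighted Hermite estimates of [6, 21]:
$$\widehat M_l=N_l^{-1}\sum_{\sigma_i\ge1}\sigma_i^{-l}\,\mathrm{He}_l(X_i/\sigma_i).$$
They have mean $M_l(G)$ and variance $O(1/N_l)$.

Finally, for $H=\sum_jw_j\delta_{\mu_j}$ put
$$c_i(H)=\min_j\Big\{\log\frac1{w_j}+\frac{(X_i-\mu_j)^2}{2\sigma_i^2}\Big\},\qquad 0/0:=0.$$
Using the true label of $X_i$ in the minimum shows that $\mathbb Ee^{c_i(G)/2}\le\sqrt{2k}$.

Let $K=C\Lambda$ be the number fixed in Step 2, and let $n_0=\min\{n,\lceil8K\rceil\}$. Let $\mathcal C$ be the set of $H\in\mathcal G_1$ satisfying:

1. $h^2(\widehat p_\sigma,H_{\sqrt2\sigma})\le8kJ/(\delta n_\sigma)$ for each level $\sigma<1$;
2. $N_l(M_l(H)-\widehat M_l)^2\le C/\delta$ for $l\le2k-1$ (omitted if no $\sigma_i\ge1$);
3. $\sum_{i\le n_0}c_i(H)\le n_0\log(2k)+2\log(4/\delta)$.

By Markov's inequality, $G$ violates each condition with probability at most $\delta/4$. Suppose $G\in\mathcal C$. Conditions 1 and 2, the triangle inequality and Lemma 3.7 then show that $\mathcal C$ lies in the deterministic set
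$$\mathcal B=\{H\in\mathcal G_1:\ h^2_{\sqrt2\sigma_i}(G,H)\le\eta_i\text{ for all }i\}.$$
Here $\eta_i=CJ/(\delta n_{\sigma_i})$ if $\sigma_i<1$, and $\eta_i=C\delta^{-1}\sum_{l=1}^{2k-1}\sigma_i^{-2l}/N_l$ otherwise. Thus $\sum_i\eta_i\lesssim J^2/\delta$. Note that $\mathcal B$ does not depend on $K$.

*Step 2: extra noise gives a small envelope.* Add independent noise to $X_i$ to obtain $Y_i\sim G_{2\sigma_i}$. Define the antisymmetric statistic
$$T(H,H')=\sum_if_i^{H,H'}(Y_i),\qquad f_i^{H,H'}=\frac{H'_{2\sigma_i}-H_{2\sigma_i}}{H'_{2\sigma_i}+H_{2\sigma_i}}.$$

Fix $i$ with $\sigma_i>0$, and $H\in\mathcal B$. Write $s=\sqrt2\sigma_i$, $q=G_{2\sigma_i}$ and $\xi=\sqrt{H_s}-\sqrt{G_s}$. Then $H_s-G_s=2\xi\sqrt{G_s}+\xi^2$ and $\int\xi^2\le2\eta_i$. Convolving with $\phi_s$ and applying Cauchy–Schwarz gives
$$|f_i^{G,H}|\le F_i:=\frac{3\sqrt{\eta_i\,(\phi_s^2*G_s)}}q+\min\Big\{1,\frac{\eta_i}{sq}\Big\}.$$

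By (3), the first summand has second moment at most $18k\eta_i$ under $q$. For the second summand, let $g_j$ be the weighted Gaussian components of $q$. Its second moment is at most
$$\sum_j\int\min\Big\{g_j,\frac{\eta_i^2}{s^2g_j}\Big\}=\sum_j2\eta_i\int e^{-|\beta_j-v^2|}\,dv\le4\sqrt\pi\,k\eta_i,$$
for certain real numbers $\beta_j$. If $\sigma_i=0$, the envelope $F_i=2\sqrt{2\eta_i/q}$ has second moment at most $8k\eta_i$. Altogether, $\sum_i\mathbb EF_i(Y_i)^2\lesssim J^2/\delta$.

As functions of $(\sigma_i,y)$, the $f_i^{G,H}$ belong to one family that is definable in the real exponential field and depends only on $k$. This field is o-minimal [20], and definable families in o-minimal structures have finite VC dimension [14]. So Lemma 3.8 applies.

Let $\tau_i=\int(H_{2\sigma_i}-q)^2/(H_{2\sigma_i}+q)$. Then
$$\mathbb Ef_i^{G,H}=-\tau_i/2,\qquad \mathbb E(f_i^{G,H})^2\le\tau_i,\qquad \tau_i\ge2h^2_{2\sigma_i}(G,H).$$
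Hence, for a suitable $K=C\Lambda$, with probability at least $1-\delta/4$,
$$T(G,H)\le K-\frac12\sum_ih^2_{2\sigma_i}(G,H)\qquad\text{for all }H\in\mathcal B.\tag{4}$$

*Step 3: selection.* Output any $\widehat G\in\mathcal C$ with $\sup_{H\in\mathcal C}T(\widehat G,H)\le K$, or $\delta_0$ if there is none. On the events above, $G$ itself qualifies. Therefore $T(G,\widehat G)\ge-K$, and (4) gives
$$\sum_ih^2_{2\sigma_i}(G,\widehat G)\le4K.$$
These terms are nonincreasing in $i$, so they are at most $1/2$ for $i>n_0$. Thus $\sum_{i>n_0}b_{2\sigma_i}\le8K$.

For $i\le n_0$, keep one component of each mixture. The affinity at level $\sigma_i$ is at least $\sqrt{ww'}\,e^{-(\mu-\mu')^2/(8\sigma_i^2)}$, so
$$b_{2\sigma_i}(G,\widehat G)\le b_{\sigma_i}(G,\widehat G)\le\tfrac12\big(c_i(G)+c_i(\widehat G)\big).$$
By condition 3, these terms sum to $O(\Lambda)$. ∎

## 4 How Much Is a Clean Sample Worth?

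Fix $k\ge3$ and $\delta$. In this section there are $m$ clean samples, and $n$ counts the noisy ones, all at level $1$. Theorem 3.6 has three consequences.

**One clean sample changes the exponent.** For $m=1$ and $d\le n$, the rate is $(d/n)^{1/4}+n^{-1/(4k-4)}$.

**There is no fixed price.** For $m\le n\le m^2$, in every dimension,
$$\mathfrak R\asymp m^{-1/2}(m/n)^{1/(2k-2)}.$$
The dataset is therefore worth about $m^{(k-2)/(k-1)}n^{1/(k-1)}$ clean samples. The effective sample sizes in (1) are sums over the samples, which leads to the fixed prices proposed in [6]. That additivity fails once the good samples are noiseless.

**There are $k-1$ phases.** Let $d$ be bounded and $n=m^{2+\beta}$ with $\beta\ge0$. Then $\mathfrak R\asymp m^{-(1+\alpha)/2}$, where
$$\alpha=\min\Big\{1+\frac\beta{2k-2},\ \min_{2\le j\le k-1}\Big(\frac1j+\frac\beta{2k-2-j}\Big)\Big\}.$$
As $\beta$ grows, the minimum is attained in turn by $j=k-1,\dots,2$. The first expression takes over at $\beta=(k-1)(k-2)$.

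## 5 Limitations and Future Work

We do not track the dependence on $k$, which is polynomial in [6]. We give no running time for the general estimator of Theorem 3.3. For $k=2$ our upper bounds hold, but the lower bound by $\Delta$ uses three atoms. At constant confidence with many distinct small noise levels, a gap of order at most $(\log\log n)^{3/2}$ remains, and we do not determine whether it is necessary.

## Appendix A. Proofs of Lemmas 3.2, 3.7 and 3.8

### A.1 Hellinger distance and entire functions

For an entire function $f$ that is real on $\mathbb R$, and for $y\in\mathbb R$ and $\sigma>0$, let
$$\|f\|_{y,\sigma}=\sup_{z\in\mathbb C}|f(z)|\,e^{-|z-y|^2/(8\sigma^2)}.$$

**Lemma A.1.** Let $G,G'\in\mathcal G_1$ and $S(f)^2=\int\|f\|_{y,\sigma}^2\,d(G+G')(y)$.

(a) Every $f$ with $S(f)<\infty$ satisfies $|\int f\,d(G'-G)|\le3h_\sigma(G,G')\,S(f)$.

(b) Some $f$ satisfies $S(f)\le1$ and $\int f\,d(G'-G)\ge h_{2\sigma}(G,G')$.

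*Proof.* The argument does not use the bound on the support, so we scale to $\sigma=1$. Let $Z,Z'$ be independent standard normals. Recall that $\tau=\int(P-Q)^2/(P+Q)$ lies between $2h^2(P,Q)$ and $4h^2(P,Q)$.

(a) Put $g(u)=\mathbb Ef(u+\mathrm iZ')$. The mean value property gives $\mathbb Eg(y+Z)=f(y)$. Also
$$\mathbb E|g(y+Z)|^2\le\|f\|_{y,1}^2\,(\mathbb Ee^{Z'^2/8})^2\,\mathbb Ee^{Z^2/4}\le2\|f\|_{y,1}^2.$$
Now apply Cauchy–Schwarz to $\int g\,(G'_1-G_1)$, with weight $G_1+G_1'$.

(b) We may assume $G\ne G'$. With $\tau$ computed for $G_2,G'_2$, take
$$g=\tau^{-1/2}\,\frac{G'_2-G_2}{G'_2+G_2},\qquad f=g*\phi_2.$$
Then $\int f\,d(G'-G)=\sqrt\tau$ and $\int g^2(G_2+G'_2)=1$. For complex $\zeta$,
$$|f(y+\zeta)|=\big|\mathbb E\,g(y+2Z)e^{Z\zeta/2-\zeta^2/8}\big|\le\big(\mathbb Eg(y+2Z)^2\big)^{1/2}e^{|\zeta|^2/8}.$$
Hence $S(f)\le1$. ∎

*Proof of Lemma 3.7.* The lower bound is (a) with $f(z)=z^l$.

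For the upper bound, take $f$ from (b) at scale $\sigma/2$. Some atom $y$ has $\|f\|_{y,\sigma/2}\le1$, so Cauchy's estimates give $|f^{(l)}|\lesssim\sigma^{-l}$ on $[-1,1]$ for $l<2k$. Replace $f$ by its Newton interpolant at the at most $2k$ atoms. This polynomial has degree at most $2k-1$, and its coefficient of $x^l$ is $O(\sigma^{-l})$. ∎

### A.2 Proof of Lemma 3.2

For $\Delta$, replace $(w,s)$ by $(w/A,s)$ and use $\psi(w/A,t)\le\psi(w,t)/A$.

For $\omega$, let $G,G'\in\mathcal G_1$, and let $B$ exceed a large constant. We construct $H,H'\in\mathcal G_1$ with
$$W_1(H,H')\gtrsim\frac{W_1(G,G')}B,\qquad b_{\sqrt B\sigma}(H,H')\lesssim\frac{b_\sigma(G,G')}B\quad\text{for all }\sigma\ge0.\tag{5}$$
Taking $B=CA$ and applying (2) then proves the lemma.

If $G$ and $G'$ share an atom $x$, take $H=(1-1/B)\delta_x+G/B$, and define $H'$ in the same way. Joint convexity of $h^2$ gives (5).

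Otherwise let $x,x'$ be a closest pair of atoms of $G$ and $G'$ respectively. Say $\rho=x'-x>0$. No atom lies strictly between them. For $a\in(x,x')$ put
$$r(y)=\frac{y-x'}{y-a},\qquad I=[x-\rho,\ x'+\rho].$$
The function $r$ is nonnegative at all atoms, is at most $2$ at the atoms of $G'$, and lies in $[1/2,2]$ outside $I$.

The integral $\int r\,dG$ is at most $2$ when $a$ is the midpoint, and tends to infinity as $a\downarrow x$. Choose $a$ so that it equals $B$, and set
$$H=\frac{rG}B,\qquad H'=\frac{rG'}B+\Big(1-\frac1B\int r\,dG'\Big)\delta_a.$$
Both measures lie in $\mathcal G_1$, because $H'$ loses the atom $x'$. Each gives mass at most $2/B$ to $I^c$. With $\nu=G'-G$, every $f$ satisfies
$$B\int f\,d(H'-H)=\int r\,(f-f(a))\,d\nu=\int\Big(f(y)+(a-x')\frac{f(y)-f(a)}{y-a}\Big)d\nu(y).\tag{6}$$

*Separation.* Let $\varphi$ be 1-Lipschitz, with $\varphi(x')=0$ and $\int\varphi\,d\nu=W_1(G,G')\ge\rho$. Put
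$$g(y)=\frac{\varphi(y)\,\mathrm{sgn}(y-x')}{\max\{\rho,|y-x'|\}},\qquad \widetilde\varphi=(y-x')g,\qquad f=(y-a)g.$$
These functions have Lipschitz constants at most $2/\rho$, $2$ and $4$ respectively. The difference $\widetilde\varphi-\varphi$ is bounded by $\rho/4$ and vanishes at the atoms of $G$. Since $f(a)=0$ and $rf=\widetilde\varphi$, (6) gives
$$4B\,W_1(H,H')\ge\tfrac34W_1(G,G').$$

*Small noise.* Let $\kappa^2=16(1+\log k)$, and suppose $0<\sigma<\rho/\kappa$. The affinity of $G_\sigma$ and $G'_\sigma$ is at most $ke^{-\rho^2/(8\sigma^2)}$. Hence
$$b_\sigma(G,G')\ge\rho^2/(16\sigma^2)\ge1.$$
By joint concavity, the affinity of $H_{\sqrt B\sigma}$ and $H'_{\sqrt B\sigma}$ is at least $(1-2/B)^2e^{-9\rho^2/(8B\sigma^2)}$. This gives (5) for such $\sigma$. For $\sigma=0$, the right side of (5) is infinite.

*Large noise.* Suppose $\sigma\ge\rho/\kappa$. Lemma A.1(b), at scale $2\sigma$, gives $f$ with
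$$\int\|f\|_{y,2\sigma}^2\,d(H+H')\le1,\qquad\int f\,d(H'-H)\ge h_{4\sigma}(H,H').$$
Since $(H+H')(I)\ge1$, some $y_0\in I$ has $\|f\|_{y_0,2\sigma}\le1$. The length of $I$ is $O(\sigma)$. It follows that $\|f\|_{y,\sigma}\lesssim1$ for all $y\in I$, and that $|f|\lesssim1$ on the disc $|z-a|\le\sigma$.

Outside $I$ we have $G+G'\le2B(H+H')$, and always $\|f\|_{y,\sigma}\le\|f\|_{y,2\sigma}$. Therefore
$$\int\|f\|_{y,\sigma}^2\,d(G+G')\lesssim B.$$

Let $F$ be the last integrand in (6), which is entire. Then $\|F\|_{y,\sigma}\lesssim\|f\|_{y,\sigma}+1$ for every $y$. Outside the disc this follows from $|a-x'|\le\kappa\sigma$, and inside it from the maximum principle. Now (6) and Lemma A.1(a) give
$$B\,h_{4\sigma}(H,H')\lesssim\sqrt B\,h_\sigma(G,G').$$
For large $B$ we have $h_{4\sigma}^2(H,H')\le1/2$ and $\sqrt B\ge4$, so (5) follows. ∎

### A.3 Proof of Lemma 3.8

Let $\mathcal H$ be either $\mathcal F$ or $\{f^2:f\in\mathcal F\}$. Take an independent copy $Y'$ of the sample, and put
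$$\Gamma^2=\sum_i\big(F_i(Y_i)^2+F_i(Y_i')^2\big),\qquad S=\big\{(g_i(Y_i)-g_i(Y'_i))_{i\le n}:\ g\in\mathcal H\big\}.$$
By the uniform covering bound for VC-subgraph classes [18, Theorem 2.6.7], $S$ has Euclidean $\epsilon$-nets of size $((2+\Gamma)/\epsilon)^C$ for all $\epsilon\le1$.

Let $\theta=1/32$, let $\zeta$ be a vector of independent random signs, and set
$$\Xi=\sup_{x\in S}\big(\langle\zeta,x\rangle-\theta|x|^2\big).$$
Condition on $Y,Y'$ and take a 1-net of $S$. For each net point $x_0$,
$$\mathbb P\{\langle\zeta,x_0\rangle>\theta|x_0|^2/2+t\}\le e^{-\theta t}.$$
If $|x-x_0|\le1$, then $|x|^2\ge|x_0|^2/2-1$. By Dudley's tail bound [19, Theorem 8.1.6], all the corresponding increments $\langle\zeta,x-x_0\rangle$ are at most $C\sqrt{\log(2+\Gamma)+t}$ with probability $1-2e^{-t}$. Hence $\Xi\le C(\log(2+\Gamma)+t)$ with conditional probability $1-3e^{-t}$. For small $c$ this gives
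$$\mathbb Ee^{c\Xi}\lesssim\mathbb E(2+\Gamma)\lesssim2+E.$$

Swapping $Y_i$ and $Y_i'$ shows that $\Xi$ has the law of $\sup_{x\in S}(\sum_ix_i-\theta|x|^2)$. Use $x_i^2\le2g_i(Y_i)^2+2g_i(Y_i')^2$, then Jensen's inequality in $Y'$, then Markov's inequality. With probability $1-\delta/2$, all $g\in\mathcal H$ satisfy
$$\sum_i(g_i(Y_i)-\mathbb Eg_i)\le\frac1{16}\sum_i\big(g_i(Y_i)^2+\mathbb Eg_i^2\big)+K',\qquad K'=C\log\frac{2+E}\delta.$$
Taking $g=f^2$ and using $f^4\le f^2$ gives $\sum_if_i(Y_i)^2\le2\sum_i\mathbb Ef_i^2+2K'$. Substituting this into the inequality for $g=f$ finishes the proof. ∎

## Appendix B. High-dimensional Upper Bound: Proof of Theorem 3.3

### B.1 Reduction to low dimensions

In place of PCA, we look for a subspace whose orthogonal complement contains only noise. Let $\Pi_U$ denote orthogonal projection onto $U$.

**Proposition B.1.** Suppose there are at most $J$ distinct levels below $1$, and let $D=d+\Lambda$. There is a data-dependent subspace $U$ of dimension at most $k$ such that, with probability at least $1-\delta$,
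$$W_1(G,\Pi_UG)\lesssim\Delta(L,D).$$

*Proof.* Write $G=\sum_jw_j\delta_{\mu_j}$ and $X_i=\mu_{\ell_i}+\sigma_iZ_i$, where $\ell_i$ is the label of the sample. For a unit vector $v$, put
$$y_i=\langle v,X_i\rangle/\sigma_i,\qquad a_i=\langle v,\mu_{\ell_i}\rangle/\sigma_i,\qquad z_i=\langle v,Z_i\rangle.$$
Here $0/0=0$, and a nonzero number divided by $0$ is infinite. Let $C_0\ge1$ be a large constant. Call $v$ *quiet* if it passes the following three tests.

**(Q1)** For every $N\le n$ and every nonempty $S\subset\{1,\dots,N\}$,
$$\sum_{i\in S}y_i^2\le C_0\big(D+|S|\log(eN/|S|)\big).$$

**(Q2)** For each of the at most $J+1$ nonempty sets $I=\{i:\sigma_i\ge s\}$ with $0<s\le1$,
$$\sum_{i\in I}\sigma_i^{-2}(y_i^2-1)\le C_0\Big(\sqrt{D\textstyle\sum_I\sigma_i^{-4}}+D\max_I\sigma_i^{-2}\Big).$$

**(Q3)** For each level $\sigma\in(0,1)$, add noise to the $N(\sigma)$ samples with $\sigma_i\le\sigma$ to bring them to level $\sigma$. Let $\widehat P_\sigma$ be their empirical measure. For an integer $r\ge1$ put
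$$q=e^{-2r},\qquad\gamma=C_0\sqrt{Drq/N(\sigma)},$$
and define $x_r\le2\sqrt r$ by $\mathbb P\{|\mathcal N(0,1)|>x_r\}=q$. Whenever $\gamma\le q/2$, we require
$$\widehat P_\sigma\{x:|\langle v,x\rangle|>\sigma x_r\}\le q+\gamma.$$

Output any $U$ of dimension at most $k$ such that all unit vectors in $U^\perp$ are quiet, or $\{0\}$ if there is none.

*The good event.* For suitable constants, each of the following holds with probability at least $1-\delta/4$.

**(E1)** For all $v$, the inequalities in (Q1) and (Q2) hold with $z_i$ in place of $y_i$, the latter in absolute value.

For (Q2), use Bernstein's inequality and a net of the sphere. For (Q1), an $r\times d$ Gaussian matrix has norm at most $\sqrt r+\sqrt d+\sqrt{2x}$ with probability $1-e^{-x}$. Take $x=\log(C/\delta)+4r\log(eN/r)$. The union bound over $N$ and $S$ converges, because $\binom Nr\le(eN/r)^r$ and $r\log(eN/r)\ge\max\{r,\log N\}$.

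**(E2)** For each $I$ in (Q2) and each $j$, with $I_j=\{i\in I:\ell_i=j\}$,
$$\Big\|\sum_{I_j}\sigma_i^{-3}Z_i\Big\|^2\lesssim D\sum_{I_j}\sigma_i^{-6},\qquad\sum_{I_j}\sigma_i^{-4}\ge\frac{w_j}2\sum_I\sigma_i^{-4}-CD\max_I\sigma_i^{-4}.$$
The first is a Gaussian norm bound, conditional on the labels. The second is Chernoff's lower tail bound.

**(E3)** For all $\sigma,r$ tested in (Q3), and all sets $A$ of the form appearing there,
$$|\widehat P_\sigma(A)-G_\sigma(A)|\le(\gamma/q)\max\{q,G_\sigma(A)\}.$$

We use the following theorem [15, 12]. For a class of VC dimension $V$, an i.i.d. sample of size at least $C\epsilon^{-2}q^{-1}(V\log(1/q)+\log(1/\eta))$ satisfies $|\widehat P(A)-P(A)|\le\epsilon\max\{q,P(A)\}$ for all $A$, with probability $1-\eta$. Apply it with $V=O(d)$, $\epsilon=\gamma/q$ and $\eta=\delta2^{-r}/(4J)$.

**(E4)** For each $j$ and each $N$ with $C_1L/w_j<N\le n$, at least $w_jN/2$ of the first $N$ labels equal $j$.

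Indeed, if $S_N$ is this count, then $2^{-S_N}e^{w_jN/2}$ is a supermartingale. It exceeds $e^{w_jN/8}$ when $S_N<w_jN/2$, so the maximal inequality applies.

Assume (E1)–(E4). By (E1) and (E3), every unit vector orthogonal to all the atoms is quiet. Hence a valid $U$ exists. It suffices to prove that every quiet $v$ satisfies
$$w_j|\langle v,\mu_j\rangle|\lesssim\Delta(L,D)\qquad\text{for all }j.$$

Fix such a $v$ and $j$, with the left side nonzero. Put
$$w=w_j,\qquad\kappa^2=17C_0,\qquad s=|\langle v,\mu_j\rangle|/\kappa,\qquad t_i=s/\sigma_i.$$
By Lemma 3.2, it is enough to show that
$$\sum_{i>C_1L/w}\psi(w,t_i)\lesssim D.\tag{7}$$
We split the indices into three ranges.

*Weak signal: $t_i\le1$.* These indices form a set $I$ of (Q2). Put $V=\sum_It_i^4$ and $E_l=\sum_{I_l}t_i^2a_i^2$. By (E2),
$$\Big|\sum_{I_l}t_i^2a_iz_i\Big|\lesssim\sqrt{DE_l}.$$
Multiply (Q2) by $s^2$, expand $y_i=a_i+z_i$, and use (E1). This gives
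$$\sum_l\big(E_l-C\sqrt{DE_l}\big)\lesssim\sqrt{DV}+D.$$
Each summand is at least $E_l/2-CD$, so $E_j\lesssim\sqrt{DV}+D$.

On the other hand, (E2) gives $E_j=\kappa^2\sum_{I_j}t_i^4\ge\kappa^2(wV/2-CD)$. Hence $w^2V\lesssim D$. In this range $\psi(w,t_i)\le ew^2t_i^4$, so the contribution to (7) is $O(D)$.

*Moderate signal: $r<t_i^2\le r+1$ for an integer $1\le r\le\frac12\log(1/w)$.* Fix $r$ for which this set of indices is nonempty, and let $\sigma\in(0,1)$ be its largest level. Let $A$ be the set in (Q3).

Since $\kappa s/\sigma\ge x_r$, component $j$ gives $A$ probability at least $1/2$. Every other component gives it probability at least $q$. Therefore $G_\sigma(A)\ge q+w/4$.

If $\gamma\le q/2$, then (Q3) and (E3) give $q+\gamma\ge q-\gamma+w/8$, so $w\le16\gamma$. If $\gamma>q/2$, then $w\le q<2\gamma$. In both cases $w^2N(\sigma)\lesssim Dre^{-2r}$. So the whole range contributes at most
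$$CD\sum_{r\ge1}r(r+1)^2e^{1-r}\lesssim D.$$

*Strong signal: the remaining indices.* They form an initial segment $\{1,\dots,N\}$ on which $\log(2e/w)\le4t_i^2$. We may assume $N>C_1L/w$. Let $S$ consist of the first $\lceil wN/2\rceil$ indices with label $j$.

By (E4), $S\subset\{1,\dots,N\}$. Also, $S$ has at least $wN'/2$ elements in $\{1,\dots,N'\}$ whenever $C_1L/w<N'\le N$. By (Q1), $S$ contains no clean sample. Since $t_i$ is nonincreasing, comparing level sets gives
$$\frac w2\sum_{C_1L/w<i\le N}t_i^2\le\sum_{i\in S}t_i^2.$$
By (Q1) and (E1),
$$\kappa^2\sum_St_i^2\le2\sum_S(y_i^2+z_i^2)\le4C_0\big(D+|S|\log(2e/w)\big)\le4C_0D+16C_0\sum_St_i^2.$$
Thus $\sum_St_i^2\le4D$. Since $\psi(w,t)\le wt^2$, this completes the proof of (7). ∎

### B.2 Estimation in low dimensions

Write $G^v$ for the law of $\langle v,X\rangle$ when $X\sim G$. The next lemma is a variant of the slicing lemmas in [6, 9].

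**Lemma B.2.** Every subspace $U$ of dimension at most $2k$ contains a list $\mathcal V$ of $O(1)$ unit vectors with the following property. Suppose $W_1(H_v,G^v)\le\epsilon$ for all $v\in\mathcal V$. Let $\widehat G$ minimize $\max_{v\in\mathcal V}W_1(\widehat G^v,H_v)$ among the measures in $\mathcal G_d$ supported on $U$. Then $W_1(\widehat G,\Pi_UG)\lesssim\epsilon$.

*Proof.* Let $r=\dim U\ge1$. Fix a list of $4k^3+1$ unit vectors in $\mathbb R^r$, any $r$ of which are linearly independent, and map it isometrically into $U$. By compactness, there is $c>0$ such that each unit $u\in U$ has $|\langle u,v\rangle|<c$ for fewer than $r$ members of the list.

The atoms of $\widehat G$ and $\Pi_UG$ form at most $2k^2$ pairs. Hence some $v\in\mathcal V$ satisfies $|\langle v,x-y\rangle|\ge c\|x-y\|$ for all these pairs. Every coupling of the projections onto $v$ lifts to a coupling of the measures. Therefore
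$$c\,W_1(\widehat G,\Pi_UG)\le W_1(\widehat G^v,G^v)\le2\epsilon.\qquad∎$$

### B.3 Proof of Theorem 3.3

Split the samples into those of odd and even index. In a half with levels $\tau_1\le\dots\le\tau_{n'}$, add noise to raise $\tau_i$ to
$$\tau_{\min\{n',\,2^{\lceil\log_2i\rceil}\}}.$$
Each half now has at most $J$ distinct levels below $1$. The new odd levels $\sigma'_i$ and even levels $\sigma''_i$ satisfy
$$\sigma'_i\le\sigma_{4i-3},\qquad\sigma''_i\le\sigma_{4i},$$
whenever the right sides are defined.

Let $\omega'$ and $\Delta''$ be our two quantities for these designs. Monotonicity gives $\sum_ib_{\sigma_i}\le4\sum_ib_{\sigma'_i}$, so $\omega'(u)\le\omega(4u)$. Similarly, if $i>8L/w$, then $\lfloor i/4\rfloor>L/w$ and $\sigma_i\ge\sigma''_{\lfloor i/4\rfloor}$. So $\Delta''(L,D)\le\Delta(8L,4D)$.

Apply Proposition B.1 to the even half, with failure probability $\delta/2$, to obtain $U$. The odd half is independent of $U$. For each $v\in\mathcal V$, apply Proposition 3.9 to its projection onto $v$, with failure probability $\delta/(2|\mathcal V|)$. Lemma B.2, the triangle inequality and Lemma 3.2 give the theorem. ∎

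## Appendix C. Lower Bound: Proof of Theorem 3.5

Since $\delta\le1/8$, we have $\delta^{1/4}/4>\delta$.

### C.1 One-dimensional lower bound

Take a pair feasible for $\omega(L/8)$ and place it on a coordinate axis. The two laws of the data have affinity $\rho\ge e^{-L/8}$. By Le Cam's inequality, every test errs under one of them with probability at least $\rho^2/4>\delta$. Hence $\mathfrak R\ge\omega(L/8)/2\gtrsim\omega(L)$, by Lemma 3.2.

### C.2 High-dimensional lower bound

Let $D=d+L$, and let $(w_0,s)$ be feasible for $\Delta(L,D)$. Put $w=cw_0$ for a small $c>0$, and $N=\min\{n,\lfloor L/w_0\rfloor\}$. For a unit vector $v$, define
$$G^{(v)}=(1-w)\delta_0+\frac w2(\delta_{sv}+\delta_{-sv}).$$

Let $t=s/\sigma$. The $\chi^2$ divergence of $G^{(v)}_\sigma$ from $\mathcal N(0,\sigma^2I)$ is $w^2(\cosh t^2-1)$. By convexity, the KL divergence is at most $wt^2/2$. So the KL divergence is at most $\psi(w,t)$.

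Let $P_v$ and $P_0$ be the laws of the data under $G^{(v)}$ and $\delta_0$. Let $Q_v$ be the law under $G^{(v)}$, conditioned on the first $N$ samples coming from the atom at the origin. Then
$$P_v\ge(1-w)^NQ_v\ge e^{-2cL}Q_v,\qquad \mathrm{KL}(Q_v\|P_0)\le\sum_{i>N}\psi(w,s/\sigma_i)\le cD.$$

Fix a large absolute constant $C_2$, and then take $c$ small enough.

Suppose $d\le C_2L$. By the Bretagnolle–Huber inequality, every test between $P_0$ and $Q_v$ errs under one of them with probability at least $e^{-cD}/4$. For $P_0$ and $P_v$, the error is therefore at least $e^{-cD-2cL}/4>\delta$. The two hypotheses are at distance $ws$ in $W_1$.

Suppose $d>C_2L$. Choose at least $e^{c_0d}$ unit vectors with $\|u\pm v\|\ge1/4$ for distinct $u,v$, where $c_0>0$ is absolute. The corresponding measures are $ws/4$-separated in $W_1$. By Fano's inequality, every test among them errs with probability at least $1/2$ under some $Q_v$. Under $P_v$, the error is at least $e^{-2cL}/2>\delta$.

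In both cases $\mathfrak R\ge ws/8\gtrsim w_0s$. Taking the supremum over $(w_0,s)$ finishes the proof. ∎

## Appendix D. Clean and Noisy Samples: Proof of Theorem 3.6

Note that $\lambda_l$ is nondecreasing in $l$. Put $D=d+L$.

### D.1 Moment comparison with shared atoms

**Lemma D.1.** Suppose $G,G'\in\mathcal G_1$ share an atom, $h^2(G,G')\lesssim p$, and $|M_i(G'-G)|\lesssim\lambda_i$ for $1\le i\le2k-2$. Then $W_1(G,G')\lesssim\max_j\varepsilon_j$.

*Proof.* Let $A$ be the set of shared atoms, with $|A|=j+1$. Put $l=2k-2-j$ and $\nu=G'-G$. The measure $\nu$ has total mass zero and at most $l+1$ atoms. The Hellinger bound gives
$$|\nu|(\mathbb R)\lesssim\sqrt p,\qquad|\nu|(A^c)\lesssim p.$$
For smooth $F$, Newton interpolation at the atoms gives
$$\Big|\int F\,d\nu\Big|\lesssim\lambda_l\max_{1\le i\le l}\|F^{(i)}\|_\infty.\tag{8}$$

Let $f$ be 1-Lipschitz with $f(0)=0$. Let $f_s$ be its mollification at scale $s$, so that $|f-f_s|\le s$ and $|f_s^{(i)}|\lesssim s^{1-i}$ for $1\le i\le2k$. We bound $\int f\,d\nu$ in three cases.

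*Case 1: $j=0$.* Since $\nu$ has total mass zero, $|\nu|(\mathbb R)\lesssim p$. This suffices if $\lambda_l>p$. Otherwise take $t=(\lambda_l/p)^{1/l}$. Applying (8) to $f_t$ gives
$$\int f\,d\nu\lesssim pt+\lambda_lt^{1-l}=2\varepsilon_0.$$

*Case 2: $j\ge1$ and $\lambda_l\le p$.* Put
$$t=(\lambda_l/p)^{1/l},\qquad s=tp^{1/(2j)},\qquad K=s(t/s)^j=s/\sqrt p\ge t.$$
We construct a function that is smooth at scale $t$ but approximates $f$ on $A$ to within $s$.

Take a smooth partition of unity $(\chi_I)$ by translates of a bump supported on an interval of length $2t$. Let $P_I$ be the polynomial interpolating $f_s-f_t$ on $A\cap\operatorname{supp}\chi_I$, or zero if that set is empty. By Newton's formula, on $\operatorname{supp}\chi_I$,
$$|P_I^{(r)}|\lesssim t^{-r}\Big(t+\sum_{i=1}^js^{1-i}t^i\Big)\lesssim Kt^{-r}.$$

Hence $F=f_t+\sum_I\chi_IP_I$ equals $f_s$ on $A$. It also satisfies $|F-f|\lesssim K$, and $|F^{(i)}|\lesssim Kt^{-i}$ for $1\le i\le l$. By (8),
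$$\int f\,d\nu\lesssim\sqrt p\,s+pK+\lambda_lKt^{-l}=3\sqrt p\,s=3\varepsilon_j.$$

*Case 3: $j\ge1$ and $\lambda_l>p$.* If $\lambda_j\ge\sqrt p$, then $\varepsilon_{k-1}=\sqrt p$ and we are done. Otherwise put
$$s=\max\big\{p^{1/(2j)},\ (\lambda_j/\sqrt p)^{1/j}\big\}\le1.$$
The polynomial interpolating $f_s$ on $A$ has degree at most $j$ and coefficients $O(s^{1-j})$. Comparing $f$ with this polynomial gives
$$\int f\,d\nu\lesssim\sqrt p\,s+s^{1-j}(p+\lambda_j)\lesssim\sqrt p\,s\le\max\{\varepsilon_j,\varepsilon_{k-1}\}.\qquad∎$$

### D.2 The estimator

Let $\widehat G_{\rm cl}$ be the empirical measure of the clean samples. By Bernstein's inequality for each atom, $h^2(\widehat G_{\rm cl},G)\le Cp$ with probability at least $1-\delta/3$. On this event, every atom that is not observed has weight $O(p)$.

If the sorted noisy samples are dealt cyclically into $g$ groups, each group retains at least $N_l/g-1$ of the sum $N_l$. This holds because the terms of $N_l$ are nonincreasing and at most $1$. Begin by dealing them into two halves.

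*The subspace.* If $N_2\ge4D$, use the first half to form the weighted matrix of [6]:
$$\widehat\Sigma=\sum_i\alpha_i(X_iX_i^\top-\sigma_i^2I),\qquad\alpha_i\propto\sigma_i^{-4},\quad\sum_i\alpha_i=1.$$
Its mean is $\Sigma=\sum_jw_j\mu_j\mu_j^\top$. Each $\langle v,X_i\rangle^2$ has subexponential norm $O(\sigma_i^2)$. So Bernstein's inequality and a net give $\|\widehat\Sigma-\Sigma\|\lesssim\sqrt{D/N_2}$ with probability at least $1-\delta/3$.

Let $U$ be spanned by the clean samples and the top $k$ eigenvectors of $\widehat\Sigma$. Then $\dim U\le2k$. Since $\Sigma$ has rank at most $k$, Weyl's inequality gives
$$w_j\operatorname{dist}(\mu_j,U)^2\le2\|\widehat\Sigma-\Sigma\|.$$
Only unobserved atoms lie outside $U$, so
$$W_1(G,\Pi_UG)\lesssim\min\{p,\ \sqrt p\,(D/N_2)^{1/4}\}.$$
If $N_2<4D$, the span of the clean samples already satisfies this bound.

*The projections.* Deal the second half into $\lceil CL\rceil$ groups. For each $v\in\mathcal V$ and $l\le2k-2$, take the median over the groups of the Hermite estimates of $M_l(G^v)$ from Section 3.3. If $N_l$ is below a large constant times $L$, use the estimate $0$ instead. With probability at least $1-\delta/3$, all these estimates are within $C\lambda_l$ of the truth.

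For each $v$, find $H_v\in\mathcal G_1$ such that

- $H_v$ has an atom at $\langle v,X_1\rangle$;
- $h^2(H_v,\widehat G_{\rm cl}^{\,v})\le Cp$;
- its moments are within $C\lambda_l$ of the estimates.

The measure $G^v$ is feasible, so Lemma D.1 gives $W_1(H_v,G^v)\lesssim\max_j\varepsilon_j$. Lemma B.2 completes the upper bound. Finding each $H_v$, and the final fit in Lemma B.2, are semialgebraic problems whose size depends only on $k$.

### D.3 Matching lower bounds

By Theorem 3.5, it suffices to bound $\Delta(L,D)$ and $\omega(L)$ from below.

For $\Delta$, take $w=p$ and $s=[D/(ep^2N_2)]^{1/4}$. Every index $i>L/p$ is noisy, so
$$\sum_{i>L/p}\psi(p,s/\sigma_i)\le ep^2s^4N_2\le D.$$
Thus $\Delta(L,D)\ge ps$, which is the first term of the theorem up to a constant.

For $\omega$, fix $0\le j\le k-1$ and put $l=2k-2-j$. For a small constant $c$, choose the following parameters.

- If $j\le k-2$, let $t=[\lambda_l/p]^{1/l}$ and $\beta=cpt^l$. If also $j\ge1$, let $s=tp^{1/(2j)}$.
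- If $j=k-1$, let $s=[\lambda_l/\sqrt p]^{1/l}$ and $\beta=c\sqrt p\,s^l$.

Take $j+1$ equally spaced *inner* nodes spanning $[0,s/4]$, or the single node $0$ if $j=0$. Take $2(k-1-j)$ equally spaced *outer* nodes spanning $[t/2,t]$; there are none if $j=k-1$. On these $l+1$ nodes, form the divided difference
$$\nu=\beta\sum_{i=0}^l\frac{\delta_{x_i}}{\prod_{r\ne i}(x_i-x_r)}.$$
Its moments of order below $l$ vanish. Its moments of order $l\le i\le2k-1$ are $O(\beta)$, and $\beta\le c\lambda_l\le c\lambda_i$.

The outer coefficients have size $\asymp cp$ and alternate in sign. The inner coefficients have size $\asymp c\sqrt p$ if $j\ge1$, and $\asymp cp$ if $j=0$. Let $\pi$ be uniform on the inner nodes, and set
$$G=\nu_-+(1-\nu_-(\mathbb R))\,\pi,\qquad G'=G+\nu.$$
Each measure has $(j+1)+(k-1-j)=k$ atoms, and its inner weights are at least $1/(2k)$. Hence $h^2(G,G')\lesssim cp$.

For small $c$, all squared Hellinger distances are at most $1/2$. Lemma 3.7 then gives
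$$\sum_ib_{\sigma_i}(G,G')\lesssim cmp+\sum_{i=1}^{2k-1}N_iM_i(\nu)^2\lesssim cL.$$
So the pair is feasible for $\omega(L)$.

Finally, test $\nu$ against a tent function that is centred at the node $0$ and vanishes at the other nodes. This gives $W_1(G,G')\gtrsim\sqrt p\,s$ if $j\ge1$, and $W_1(G,G')\gtrsim pt$ if $j=0$. In each case the bound is $\varepsilon_j$. ∎
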